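# Order-Optimal Rounding for Mixed Cover/Packing Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling distributed machine learning jobs leads to integer programs that combine workload (cover) constraints with capacity (packing) constraints. Yu, Liu, Wu, Ji and Bentley gave a general rounding scheme for such programs. Its error depends on the numbers of rows of the two types and on their widths. We determine how far any guarantee in these parameters can be improved. For nonnegative programs with general integer variables, a feasible linear relaxation and widths at least 1, we obtain three results:

i) We find, up to absolute constant factors, the worst-case fraction by which the cover constraints must be missed when the packing constraints hold and the cost is within a prescribed factor of the fractional optimum.

ii) We attain this bound by a deterministic algorithm that uses polynomially many real-arithmetic operations.

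iii) We construct matching integrality-gap examples for every choice of the parameters.

The bound shows that wide constraints of one type reduce the error on narrow constraints of the other type.

## 1 Introduction

A scheduler for a machine learning (ML) cluster must give each job enough workers without exceeding the capacity of any machine. These requirements conflict when a fractional allocation is rounded: rounding up endangers capacity, and rounding down loses work.

Yu et al. [1] address this conflict with two rounding lemmas for arbitrary mixed cover/packing programs. Suppose that there are $m$ cover rows of width $W_a$ and $r$ packing rows of width $W_b$. The width of a row is its right-hand side divided by its largest coefficient. For large widths and constant success probability, their scheme loses a constant factor in cost and has relative error

$$O\Big(\sqrt{\ln(3m)/W_a}+\sqrt{\ln(3r)/W_b}\Big).\tag{1}$$

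Each term of (1) involves one type of row only. We show that the best possible error couples the two types. Our results are as follows.

- **The optimal error.** For all $m,r\ge1$, all $W_a,W_b\ge1$ and every cost factor $1+\gamma\ge1$, the worst-case error is $\Theta(\min\{1,\Psi\})$, where $\Psi$ is the explicit quantity in (2). For example, if $m=r=W_b=t$ and $W_a=t^{3/2}$, the answer is $\Theta(t^{-3/4})$, with no loss in cost. The standard bounds from independent rounding, basic solutions and Spencer's theorem are all of order at least $t^{-1/2}$ here.

- **A rounding algorithm.** The upper bound alternates partial rounding with small pushes in the direction that favors the narrower rows. The pushes cancel part of the error on those rows, and the wider rows absorb the pushes.

- **Matching examples.** Every term of $\Psi$ is forced by a program that has a fractional solution and no better integer point. The lower bound therefore holds regardless of running time. It concerns general programs, as do the lemmas of [1].

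Section 2 discusses earlier work, and Section 3 formulates the problem. Section 4 develops the algorithm and states the theorems. Section 5 compares the bounds, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

Bounds of the form (1) originate in the randomized rounding of Raghavan and Thompson [2]; see Young [3] for mixed programs. Kolliopoulos and Young [4] treat covering programs with additional packing constraints. Chen, Harris and Srinivasan [5] obtain covering ratios in terms of column sums. The guarantees in [4], [5] depend on sparsity parameters that we leave unrestricted.

A second line of work is discrepancy theory. Spencer's theorem [6], made constructive in [7], [8] and elsewhere, yields additive rounding error $O(\sqrt{m+r})$ for coefficients in $[0,1]$. This already gives our upper bound when $W_a=W_b\ge m+r$. Our Lemma 1 adapts known tools: the variance-corrected row values of Bansal [9], exponential weights as in [8], and the subspace argument of [10, Lemma 2.2]. Rothvoss [11] combined partial coloring with repairs charged to the objective in bin packing.

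The closest result to ours is due to Srinivasan [12]. For covering programs of large width, with costs in $[0,1]$ and fractional optimum $y^*$, he replaces $\ln m$ by a logarithm of $mW_a/y^*$. If the objective is viewed as one packing row, this is an instance of a wide row helping narrow ones. We remove the factor $W_a$ from that logarithm, allow any number of rows of both types, add a separate cost, and prove matching lower bounds. To our knowledge, this characterization is new.

## 3 Model and Problem Formulation

**1) Programs.** As in [1], consider

$$\min\{c^\top x:\ Ax\ge a,\ Bx\le b,\ x\in\mathbb Z_+^n\},$$

where $A\in\mathbb R_+^{m\times n}$, $B\in\mathbb R_+^{r\times n}$, $c\ge0$ and $a,b>0$. The program has *type* $(m,r,W_a,W_b)$ if its linear relaxation is feasible and

$$A_{ij}\le a_i/W_a,\qquad B_{ij}\le b_i/W_b\qquad\text{for all }i,j.$$

We assume $m,r,W_a,W_b\ge1$ and put $W=\max\{W_a,W_b\}$. Let $\bar x$ be a fractional optimum and let $\mathrm{LP}=c^\top\bar x$.

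**2) Rounding quality.** Fix $\gamma\in[0,\infty]$. A vector $z\in\mathbb Z_+^n$ is *admissible* if $Bz\le b$ and $c^\top z\le(1+\gamma)\mathrm{LP}$. For $\gamma=\infty$, the cost condition is omitted. The *shortfall* of $z$ is the least $\epsilon\ge0$ with $Az\ge(1-\epsilon)a$. We seek the smallest shortfall that admissible vectors can guarantee over all programs of a given type.

**3) The rate.** Define

$$\psi(k,w)=\min\Big\{\frac kW,\ \sqrt{\frac{\ln(1+k/W)}{w}}\Big\},\qquad h_k(\gamma)=\frac{\ln\big(1+\min\{\gamma,1\}\sqrt k\big)}{\gamma},$$

with $h_k(0)=\sqrt k$ and $h_k(\infty)=0$. Set

$$\chi=\min\Big\{\sqrt{\frac{\ln(1+m/W_a)}{W_a}},\ \frac{h_m(\gamma)}{W_a}\Big\},\qquad \Psi=\psi(m,W_a)+\psi(r,W_b)+\chi.\tag{2}$$

The three terms of $\Psi$ account for the cover rows, the packing rows and the cost.

**Fact 1.** *On $[0,\infty)$, $h_k(\gamma)$ is non-increasing and $\gamma h_k(\gamma)$ is non-decreasing. If $0<\epsilon\le1$ and $\ln(1+k/w)\le\epsilon^2w$, then $h_k(\epsilon)\le\epsilon w$. Also, $\psi(k,W)=\sqrt{\ln(1+k/W)/W}$.*

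*Proof.* The monotonicity claims hold because $\ln(1+u)$ is increasing and concave. With $v=\epsilon^2w$, the hypothesis gives $\epsilon^2k\le v(e^v-1)\le(e^v-1)^2$. Hence $\ln(1+\epsilon\sqrt k)\le v$. Finally, $\sqrt{\ln(1+k/W)/W}\le\sqrt k/W\le k/W$. ∎

Throughout, $M_i$ denotes row $i$ of a matrix $M$, and vector inequalities are coordinatewise. All named and implied constants are absolute. Running times count real-arithmetic operations, including floors, roots, logarithms and exponentials.

## 4 Rounding Algorithm Design

We build the algorithm in three steps and analyze it in Section 4.4.

### 4.1 Partial Rounding

The first step reduces the number of fractional coordinates while controlling the change in each row.

**Lemma 1 (Partial Rounding).** *Let $M\in[-1,1]^{k\times n}$, $x\in[0,1]^n$, $\eta_i\in(0,1]$ and $\lambda_i\ge1$. Let $\mathcal U\subseteq\mathbb R^n$ be a subspace of codimension $p$, and put $\Phi_0=\sum_ie^{-\lambda_i}$. One can compute, deterministically and in polynomial time, a vector $y\in[0,1]^n$ such that:*

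- *$y-x\in\mathcal U$, and every integral coordinate of $x$ is unchanged;*
- *$y$ has at most $2(\Phi_0+p+2)$ fractional coordinates;*
- *$M_i(y-x)\le\eta_i\sum_jM_{ij}^2x_j(1-x_j)+21\lambda_i/\eta_i$ for all $i$.*

The proof is in Appendix A.

### 4.2 Rounding in Phases with Pushes

For a nonnegative row, the first error term in Lemma 1 is at most $\eta_i$ times the sum of its coefficients on fractional coordinates. Moving all fractional coordinates by $\eta_i$ in the favorable direction therefore cancels that term. As fewer coordinates remain fractional, larger pushes become affordable, and these make the second error term smaller.

Algorithm 1 implements this idea. Its inputs are:

- two matrices $M^1,M^2$ with entries in $[0,1]$ and $k_1,k_2\ge1$ rows;
- vectors $x,c\ge0$;
- a scale $S\ge1$, rates $\eta_1,\eta_2\in(0,1]$, and a direction $\sigma\in\{-1,0,1\}$.

For $g=1,2$, write $s_g=\min\{k_g,S\}$ and $L_g=\ln(1+k_g/s_g)$. Note that $L_g\ge\ln2$.

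---

**Algorithm 1: Push and Round.**

**Initialization:** Set aside the integer parts of $x$.

**Main Loop:** For $\ell=0,1,2,\dots$:

1. Put $\nu_\ell=S4^{-\ell}$ and $\eta_{g,\ell}=\eta_g\sqrt{s_g/\nu_\ell}$. Call group $g$ *protected* if $k_g\le\nu_\ell$. An unprotected group is *active* if $\eta_{g,\ell}\le1$, and *dropped* otherwise.
2. If $\ell\ge1$ and group 1 is unprotected, add $\sigma\eta_{1,\ell}$ to every fractional coordinate and truncate to $[0,1]$.
3. If $\nu_\ell<1$, round down, restore the integer parts, and return the result $z$.
4. Apply Lemma 1. Let $\mathcal U$ be the common kernel of $c^\top$ and the protected rows. For each active group $g$, use the rows $\pm M_i^g$ with rate $\eta_{g,\ell}$ and $\lambda_{g,\ell}=\ln(ek_g/\nu_\ell)$.

---

Write the sum of all moves made in Step 2 as $\sigma d$ with $d\ge0$, taking $d=0$ if $\sigma=0$. The vector $d$ is supported on the support of $x$. Let $\mu_i^g=\eta_gM_i^gx$ if $k_g>S$, and let $\mu_i^g=0$ otherwise.

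**Lemma 2 (Push and Round).** *The output $z\in\mathbb Z_+^n$ satisfies:*

*(i) $\|d\|_1=O(\eta_1s_1)$ and $c^\top z\le c^\top(x+\sigma d)$.*

*(ii) $|M_i^g(z-x-\sigma d)|\le\mu_i^g+O(\eta_gs_g+L_g/\eta_g)$ for all $g,i$.*

*(iii) $\sigma M_i^1(x-z)\le\mu_i^1+O(L_1/\eta_1)$ for all $i$. If $k_1\le S$ and $\eta_1=1$, then $\sigma M^1(x-z)\le0$.*

The gain is that the term $\eta_1s_1$ is absent from (iii). We use two parameter settings.

**Lemma 3 (Two Settings).** *There is a constant $C_2\ge1$ with the following properties.*

*(a) Let $0<\epsilon\le1$ and $\sigma=\pm1$. Suppose that $M^1x\le w$, $M^2x\le W$, and $\epsilon\ge\max\{\psi(k_1,w),\psi(k_2,W)\}$. With $S=W$ and $\eta_g=\min\{1,\epsilon W/s_g\}$,*

$$\sigma M^1(x-z)\le C_2\epsilon w,\qquad |M^2(z-x)|\le C_2\epsilon W,\qquad\|d\|_1\le C_2\epsilon W.$$

*(b) Let $0<\eta\le1$ and $\sigma=0$. With $S=\eta^{-2}$ and $\eta_g=s_g^{-1/2}$,*

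$$|M^g(z-x)|\le\eta M^gx+C_2h_{k_g}(\eta)\qquad(g=1,2).$$

Both lemmas are proved in Appendix B.

### 4.3 Handling the Cost

When the packing rows are narrower, we push down, which cannot raise the cost. When the cover rows are narrower, we push up, which is affordable only on cheap variables. In that case the expensive part of the solution is scaled and rounded separately.

---

**Algorithm 2: Mixed Cover/Packing Rounding.**

**Initialization:**

1. Scale cover row $i$ by $W_a/(A\bar x)_i$ and packing row $i$ by $W_b/b_i$. All matrix entries now lie in $[0,1]$, with $a\le A\bar x=W_a\mathbf1$ and $b=W_b\mathbf1$.
2. Put $\epsilon=\Psi$ and $K=2C_2+7$. If $K\epsilon\ge1$, return $0$. Otherwise, let $x=(1-K\epsilon)\bar x$.

**Case $W_a\ge W_b$:**

3. Round $x$ by Lemma 3(a), with $(M^1,M^2)=(B,A)$, $w=W_b$ and $\sigma=-1$. Return the result.

**Case $W_a<W_b$:**

4. If $\gamma=\infty$, let $x'=z'=0$ and go to Step 6. Otherwise, put $\beta=\max\{\gamma/K,\epsilon\}$. Form $0\le x'\le x$ by taking mass from $x$ in order of decreasing $c_j$, until $\|x'\|_1=\epsilon W/\beta$ or $x'=x$.
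5. Round $(1+4\beta)x'$ to $z'$ by Lemma 3(b), with $(M^1,M^2)=(A,B)$ and $\eta=\min\{\beta,1/2\}$.
6. Round $x''=x-x'$ to $z''$ by Lemma 3(a), with $(M^1,M^2)=(A,B)$, $w=W_a$ and $\sigma=1$. Return $z'+z''$.

---

### 4.4 Theoretical Performance Analysis

There are absolute constants $C\ge1\ge\kappa>0$ for which the following results hold, for every type $(m,r,W_a,W_b)$ and every $\gamma\in[0,\infty]$.

**Theorem 4 (Upper Bound).** *Given a program of this type and $\bar x$, Algorithm 2 returns an admissible vector with shortfall at most $C\min\{1,\Psi\}$. It is deterministic, and its number of real-arithmetic operations is polynomial in $n,m,r$ and $\ln(2W)$.*

**Theorem 5 (Lower Bound).** *There is a program of this type in which every admissible vector has shortfall at least $\kappa\min\{1,\Psi\}$.*

These theorems favor the packing constraints, as does Lemma 1 of [1]. The same rate governs the setting of Lemma 2 of [1], which favors the cover constraints.

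**Corollary 6 (Cover Feasibility Favored).**

*(a) If $C\Psi\le1/2$, one can compute, for any program of this type, a vector $z\in\mathbb Z_+^n$ with*

$$Az\ge a,\qquad Bz\le(1+2C\Psi)b,\qquad c^\top z\le(1+2C\Psi)(1+\gamma)\mathrm{LP}.$$

*(b) For $\epsilon=\frac\kappa5\min\{1,\Psi\}$, some program of this type has no $z\in\mathbb Z_+^n$ with*

$$Az\ge(1-\epsilon)a,\qquad Bz\le(1+\epsilon)b,\qquad c^\top z\le(1+\epsilon)(1+\gamma)\mathrm{LP}.$$

The proofs are in Appendices C–E. We add four remarks.

i) **The widths interact.** We always have $\psi(k,w)\le\sqrt{k/(Ww)}$. Without a cost, the shortfall is therefore $O\big(\sqrt{(m+r)/(W_aW_b)}\big)$. Spencer's theorem gives the same expression with the smaller width in place of the geometric mean $\sqrt{W_aW_b}$.

ii) **Cost slack helps in only one case.** If $W_a\ge W_b$, then $\chi\le\psi(m,W_a)$. The optimal order is then attained at cost at most $\mathrm{LP}$. If $W_a<W_b$, the term $\chi$ describes the trade-off between cost and shortfall.

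iii) **Pure covering.** Suppose that costs lie in $[0,1]$ and the fractional optimum is $y^*\ge1$. Treat the objective as one packing row of width $y^*$, and take $\gamma=\infty$. Corollary 6(a) gives the ratio $1+O\big(\sqrt{\ln(1+m/y^*)/W_a}\big)$ whenever this square root is below a small constant.

iv) **Scheduling.** The external-communication subproblem of [1] has $m=1$ and $r=RH+1$, for $R$ resources and $H$ machines. Suppose that its relaxation is feasible and its widths $W_1,W_2$ are at least 1. Theorem 4 gives a solution within capacity, of cost at most $\mathrm{LP}$, with shortfall $O(1/W_1+\psi(RH+1,W_2))$. That subproblem has additional structure, and Theorem 5 is not claimed for it.

## 5 Illustrative Comparisons

The table evaluates (1) and (2) up to constants as $t\to\infty$. Recall that (1) comes with a constant-factor loss in cost.

| $m=r$ | $W_a$ | $W_b$ | $\gamma$ | Bound (1) | Optimal shortfall |
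|---|---|---|---|---|---|
| $t$ | $t$ | $t$ | any | $\sqrt{\ln t/t}$ | $t^{-1/2}$ |
| $t$ | $t^{3/2}$ | $t$ | any | $\sqrt{\ln t/t}$ | $t^{-3/4}$ |
| $t$ | $t$ | $t^2$ | $0$ | $\sqrt{\ln t/t}$ | $t^{-1/2}$ |
| $t$ | $t$ | $t^2$ | $t^{-1/4}$ | $\sqrt{\ln t/t}$ | $t^{-3/4}\ln t$ |
| $t$ | $t$ | $t^2$ | $2$ | $\sqrt{\ln t/t}$ | $t^{-1}\ln t$ |
| $t$ | $t$ | $t^2$ | $\infty$ | $\sqrt{\ln t/t}$ | $t^{-1}$ |

The first line is Spencer's regime. The second shows the effect of unequal widths, and the last four show the effect of cost slack.

## 6 Conclusion

We determined, up to absolute constants, the best rounding guarantee for mixed cover/packing programs in terms of row counts, widths at least 1, and cost factor. The constants were not optimized. When $\Psi\ge1$, the results say that a constant fraction of some cover requirement can be lost, but they do not determine how small the remaining fraction can be.

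## Appendix A: Proof of Lemma 1

Put $\alpha_i=\eta_i/20$ and define

$$D_i(y)=M_iy+\eta_i\sum_jM_{ij}^2y_j(1-y_j),\qquad\phi_i(y)=e^{\alpha_i(D_i(y)-D_i(x))-\lambda_i}.$$

Start at $y=x$. We maintain $\sum_i\phi_i(y)\le\Phi_0$. Call row $i$ *blocked* if $\phi_i(y)\ge1$, so that at most $\Phi_0$ rows are blocked. For any step $u$,

$$D_i(y+u)-D_i(y)=g_i^\top u-\eta_iq_i(u),$$

where $g_{ij}=M_{ij}+\eta_iM_{ij}^2(1-2y_j)$ and $q_i(u)=\sum_jM_{ij}^2u_j^2$. Note that $|g_{ij}|\le2|M_{ij}|$.

**Choosing a step.** Let $F$ be the set of fractional coordinates, and suppose that $|F|>2(\Phi_0+p+2)$. On $\mathbb R^F$, consider the positive semidefinite forms

$$P(u)=\sum_i\phi_i\alpha_i^2(g_i^\top u)^2,\qquad Q(u)=\sum_i\phi_i\alpha_i^2q_i(u).$$

The form $Q$ is diagonal, and $P_{jj}\le4Q_{jj}$. Coordinates with $Q_{jj}=0$ lie in the kernel of both forms. On the other coordinates, the eigenvalues of $Q^{-1/2}PQ^{-1/2}$ are nonnegative with mean at most 4, so at most half of them exceed 8. Thus $P\le8Q$ on a subspace of dimension at least $|F|/2$. Such a subspace can be found by diagonalizing $8Q-P$ by congruence.

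By counting dimensions, this subspace contains a nonzero $u\in\mathcal U$ that is orthogonal to $y$, to $\sum_i\phi_i\alpha_ig_i$, and to $g_i$ for every blocked row. Scale $u$ to be as long as possible subject to $\|u\|_1\le1/2$ and $y+u\in[0,1]^n$. Replace $y$ by $y+u$.

**The invariant.** We have $|g_i^\top u|\le1$ and $q_i(u)\le1/4$. Hence $\theta_i=\alpha_i(g_i^\top u-\eta_iq_i(u))$ satisfies $|\theta_i|\le1$ and

$$\theta_i^2\le2\alpha_i^2(g_i^\top u)^2+\tfrac12\alpha_i^2q_i(u).$$

Since $e^\theta\le1+\theta+\theta^2$ for $|\theta|\le1$, the change in $\sum_i\phi_i$ is at most

$$-20Q(u)+2P(u)+\tfrac12Q(u)\le0.$$

**The error.** A step does not increase $D_i$ if row $i$ is blocked. If it is unblocked, then $D_i(y)-D_i(x)<20\lambda_i/\eta_i$ before the step, and $D_i$ increases by at most 1. Thus $D_i(y)-D_i(x)\le21\lambda_i/\eta_i$ at all times. The error bound follows because $M_iy\le D_i(y)$.

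**Termination.** Each step increases $\|y\|_2^2$ by $\|u\|_2^2$. Either a new coordinate becomes integral, or this increase is at least $1/(4n)$. There are therefore at most $n+4n^2$ steps. ∎

## Appendix B: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** In Step 4 of phase $\ell$, each group contributes at most $\nu_\ell$ to $\Phi_0+p$, and the cost contributes at most 1. Since $\nu_\ell\ge1$, at most $2(2\nu_\ell+3)\le10\nu_\ell$ coordinates remain fractional. Every phase $\ell\ge1$ thus begins with at most $40\nu_\ell$ fractional coordinates.

Over the phases in which group $g$ is unprotected, the numbers $\tau_\ell=\nu_\ell/s_g$ are at most 1 and decrease by a factor of 4 per phase. Summing over these phases gives

$$\sum_\ell\eta_{g,\ell}\nu_\ell=\eta_gs_g\sum_\ell\sqrt{\tau_\ell}\le2\eta_gs_g,\tag{3}$$

$$\sum_\ell\frac{\lambda_{g,\ell}}{\eta_{g,\ell}}=\frac1{\eta_g}\sum_\ell\sqrt{\tau_\ell}\Big(1+\ln\frac{k_g}{s_g}+\ln\frac1{\tau_\ell}\Big)=O\Big(\frac{L_g}{\eta_g}\Big).\tag{4}$$

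*(i)* The push in phase $\ell$ has $\ell_1$-norm at most $40\eta_{1,\ell}\nu_\ell$, so (3) bounds $\|d\|_1$. Step 4 preserves the cost, and Step 3 does not increase it.

*(ii)* The vector $z-x-\sigma d$ is the total change made by rounding in Steps 3 and 4. Step 3 changes a row by at most $40=O(L_g/\eta_g)$. Step 4 does not change protected rows.

In phase 0, an unprotected group has $k_g>S$ and is active with rate $\eta_g$. Its row $i$ changes by at most $\mu_i^g+21\lambda_{g,0}/\eta_{g,0}$.

In a later phase, let $F$ be the fractional set after Step 2. Step 4 changes an active row by at most

$$\eta_{g,\ell}\sum_{j\in F}M_{ij}^g+21\lambda_{g,\ell}/\eta_{g,\ell}.\tag{5}$$

The first term is at most $40\eta_{g,\ell}\nu_\ell$. A dropped row changes by at most $|F|\le40\eta_{g,\ell}\nu_\ell$. Now sum using (3) and (4).

*(iii)* We may assume $\sigma\ne0$. No push increases $\sigma M_i^1(x-z)$. Consider a phase $\ell\ge1$ in which group 1 is unprotected.

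If the group is active, each coordinate in $F$ received the full push. The push therefore cancels the first term of (5). If the group is dropped, the push makes all coordinates integral, and no further error occurs. The remaining contributions are $\mu_i^1$, a multiple of (4), and at most 40 from Step 3.

Finally, suppose that $k_1\le S$ and $\eta_1=1$. Group 1 is protected in phase 0, and its rows stay unchanged until its first unprotected phase. There $\eta_{1,\ell}>1$, so the push completes the rounding in direction $\sigma$. ∎

**Proof of Lemma 3.** *(a)* Put $w_1=w$ and $w_2=W$. We have $\eta_gs_g\le\epsilon W$. Also $\mu_i^g\le\epsilon w_g$, because $\eta_g=\epsilon$ when $k_g>W$.

If $k_g>\epsilon W$, then $\eta_g=\epsilon W/s_g$, and the hypothesis gives $\ln(1+k_g/W)\le\epsilon^2w_g$. Since $s\ln(1+k/s)$ increases in $s$,

$$\frac{L_g}{\eta_g}=\frac{s_gL_g}{\epsilon W}\le\frac{\ln(1+k_g/W)}{\epsilon}\le\epsilon w_g.$$

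If $k_g\le\epsilon W$, then $\eta_g=1$ and $k_g\le S$. For $g=1$, the last claim of Lemma 2(iii) applies. For $g=2$, we have $L_2/\eta_2=\ln2\le k_2\le\epsilon W$. The assertions follow from Lemma 2 and $|M_i^2d|\le\|d\|_1$.

*(b)* We have $\mu_i^g\le\eta M_i^gx$ and $\eta_gs_g+L_g/\eta_g=\sqrt{s_g}(1+L_g)$. If $\eta^2k_g>1$, the latter equals $(1+\ln(1+\eta^2k_g))/\eta\le4h_{k_g}(\eta)$. Otherwise it equals $(1+\ln2)\sqrt{k_g}$, while $h_{k_g}(\eta)\ge\sqrt{k_g}\ln2$. Apply Lemma 2(ii). ∎

## Appendix C: Proof of Theorem 4

If $K\epsilon\ge1$, the zero vector suffices. Assume $K\epsilon<1$, so that $\epsilon<1/2$.

**Case $W_a\ge W_b$.** Lemmas 2(i) and 3(a) give

$$Bz\le Bx+C_2\epsilon W_b\le W_b,\qquad Az\ge(1-(K+C_2)\epsilon)W_a,\qquad c^\top z\le\mathrm{LP}.$$

**Case $W_a<W_b=W$.** Lemma 3(a) gives

$$Az''\ge Ax''-C_2\epsilon W_a,\qquad Bz''\le Bx''+C_2\epsilon W.\tag{6}$$

This settles $\gamma=\infty$. Now let $\gamma$ be finite, and write $z=z'+z''$.

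*Cost.* By the choice of $x'$, every $j$ in the support of $x''$ has $c_j\le\beta c^\top x/(\epsilon W)$. The pushes on $x''$ therefore cost at most $C_2\beta c^\top x$. Also $c^\top z'\le(1+4\beta)c^\top x'$. Since $K\beta=\max\{\gamma,K\epsilon\}$,

$$c^\top z\le(1+K\beta)(1-K\epsilon)\mathrm{LP}\le(1+\gamma)\mathrm{LP}.$$

*Packing rows.* We have $(1+\eta)(1+4\beta)\le1+7\beta$ and $\beta\|x'\|_1\le\epsilon W$. Moreover $\eta\ge\epsilon\ge\psi(r,W)$, so Fact 1 gives $h_r(\eta)\le\epsilon W$. By Lemma 3(b),

$$Bz'\le Bx'+(7+C_2)\epsilon W.$$

Together with (6), this gives $Bz\le Bx+K\epsilon W\le W$.

*Cover rows.* We have $(1-\eta)(1+4\beta)\ge1+\beta$. Using $Az'\ge0$ and Lemma 3(b),

$$Az'\ge\frac{Az'}{1+\beta}\ge Ax'-\frac{C_2h_m(\eta)}{1+\beta}\ge Ax'-2C_2h_m(\beta).$$

The last step is immediate if $\beta\le1/2$. Otherwise it follows from $h_m(1/2)=2\ln(1+\sqrt m/2)\le2\beta h_m(\beta)$.

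Fact 1 and $\epsilon\ge\chi$ give

$$h_m(\beta)\le\min\{h_m(\epsilon),Kh_m(\gamma)\}\le K\epsilon W_a.$$

With (6), the shortfall is at most $(K+C_2+2C_2K)\epsilon$.

**Running time.** Since $\epsilon=\Omega(1/W)$, every call to Algorithm 1 has $S=O(W^2)$. It therefore has $O(\ln(2W))$ phases, each of polynomial length. ∎

## Appendix D: Proof of Theorem 5

We force each term of (2) separately. Programs with too few rows are padded by repeating rows.

### D.1 A Block with No Balanced Integer Point

We use the ε-net theorem in the following form [13]. If a set system on a finite set $X$ has VC-dimension at most $d$, and $0<\rho\le1/2$, then some $O((d/\rho)\ln(1/\rho))$ points meet every member of size at least $\rho|X|$.

The next lemma is a variant of the standard random-matrix lower bound in discrepancy theory.

**Lemma 7.** *There is an integer $C_1\ge2$ such that, for all integers $n\ge q\ge1$, some $\pm1$ matrix $\Sigma$ with $n$ columns and at most $C_1^qn$ rows has the following property. If $u\in\mathbb R^n$ and $|u_j|\ge1/4$ for all $j$, then*

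$$\max_i\Sigma_iu\ge\sqrt{nq}/12,\qquad\min_i\Sigma_iu\le-\sqrt{nq}/12.$$

*Proof.* Split the coordinates into $q$ groups, each of size at least $n/(2q)$. Fix $u$, and let $\omega$ be uniform in $\{\pm1\}^n$. The sum $Y$ of $\omega_ju_j$ over one group is symmetric, with $\mathbb EY^2\ge n/(32q)$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$.

The Paley–Zygmund inequality gives $\Pr[Y^2\ge\mathbb EY^2/4]\ge3/16$. Hence $\Pr[Y\ge\sqrt{n/(128q)}]\ge3/32$. By independence, the halfspace $\{\omega:\omega^\top u\ge\sqrt{nq}/12\}$ contains at least a $(3/32)^q$ fraction of the cube.

Halfspaces have VC-dimension at most $n+1$. The ε-net theorem gives at most $C_1^qn$ sign vectors that meet all these halfspaces. Take them as the rows. The second inequality follows by replacing $u$ with $-u$. ∎

Write $f_k(v)=\min\{1,\sqrt{\ln(1+k/v)/v}\}$.

**Lemma 8 (Block).** *There is a constant $\kappa_1\in(0,1]$ with the following property. For every integer $k\ge1$ and real $v\ge1$, there are a matrix $G$ with at most $k$ rows and entries in $[0,1]$, a vector $\xi\ge0$, and a number $\Delta\ge\kappa_1vf_k(v)$ such that*

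$$N:=\|\xi\|_1\in[2v,3v],\qquad G\xi=(N/2)\mathbf1,$$

*and every integer vector $z\ge0$ satisfies:*

*(P) If $\|z\|_1\ge N-\Delta$, then $G_iz>N/2$ for some $i$.*

*(C) If $\|z\|_1\le N+\Delta$, then $G_iz\le N/2-\Delta$ for some $i$.*

*Proof.* **Parameters.** If $k\le C_1$, take $n=q=1$. Otherwise, take $n=\min\{\lfloor v\rfloor,\lfloor(k-1)/C_1\rfloor\}$, and let $q$ be the largest integer in $[1,n]$ with $C_1^qn\le k-1$. Put $\Delta=\sqrt{nq}/100$.

In both cases $n=\Omega(\min\{v,k\})$. We check that $nq=\Omega(v^2f_k(v)^2)$.

- If $k\le\max\{v,C_1\}$, then $n=\Omega(k)$, while $v^2f_k(v)^2\le k$.
- Otherwise $n=\Omega(v)$. Either $q=n$, or $C_1^{q+1}\ge k/n\ge k/v$. The latter implies $q=\Omega(\ln(1+k/v))$.

**Construction.** Let $\xi=\theta\mathbf1\in\mathbb R^n$, where $\theta$ is the least odd multiple of $1/2$ with $n\theta\ge2v$. Then $N\le2v+n\le3v$.

The first row of $G$ has all entries $1/2$. If $n>1$, add one row for each row of the matrix $\Sigma$ from Lemma 7:

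$$G_{ij}=\tfrac12+\tfrac14(\Sigma_{ij}-\bar\Sigma_i),$$

where $\bar\Sigma_i$ is the mean of $\Sigma_i$. The entries lie in $[0,1]$, and $G\xi=(N/2)\mathbf1$.

**Verification.** Let $s=\|z\|_1$, and note that $\Delta\le n/100$.

Suppose first that $|s-N|>n/4$, which always holds if $n=1$. The hypothesis of (P) then forces $s>N+n/4$, and that of (C) forces $s<N-n/4$. The first row proves either conclusion.

Now suppose that $|s-N|\le n/4$. Then $s/n$ is within $1/4$ of $\theta$, so every coordinate of $u=z-(s/n)\mathbf1$ has absolute value at least $1/4$. The added rows satisfy $G_iz=s/2+\Sigma_iu/4$. By Lemma 7, one of them is at least $s/2+2\Delta$ and one is at most $s/2-2\Delta$. This gives (P) and (C). ∎

### D.2 The Two Row Terms

Let $(k,w)$ be $(r,W_b)$ or $(m,W_a)$. Put

$$p=\min\{k,\lfloor W/w\rfloor\},\qquad v=W/p\ge w,\qquad k'=\lfloor k/p\rfloor.$$

Take $p$ copies of the block for $(k',v)$ on disjoint variables, with all costs zero. Give each block row the right-hand side $N/2\ge w$. Add one row that sums all variables, with right-hand side $pN\ge W$. Placing $\xi$ in every block satisfies all rows with equality.

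- For $(r,W_b)$, the block rows are packing rows and the sum is a cover row. By (P), an admissible vector has mass less than $N-\Delta$ in each block. Its shortfall is at least $\Delta/N$.
- For $(m,W_a)$, the block rows are cover rows and the sum is a packing row. Some block of an admissible vector has mass at most $N$. By (C), its shortfall is at least $2\Delta/N$.

In either case the shortfall is at least $\kappa_1f_{k'}(v)/3$. Since $k'/v\ge k/(2W)$,

$$f_{k'}(v)\ge\min\Big\{1,\sqrt{\ln(1+k/W)/(2v)}\Big\}.$$

If $p=\lfloor W/w\rfloor$, then $v\le2w$. Otherwise $p=k\le W$ and $v=W/k$, so the square root is at least $k/(2W)$. Both cases give $f_{k'}(v)\ge\frac12\min\{1,\psi(k,w)\}$.

### D.3 The Cost Term

Assume $\gamma<\infty$, since otherwise $\chi=0$. Suppose that $G$ has at most $m$ rows and entries in $[0,1]$. Suppose also that $\xi\ge0$ satisfies $G\xi=\mu\mathbf1$ with $\mu\le2W_a$. Introduce one more variable $z_0$, and consider

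$$\min\|z\|_1\quad\text{subject to}\quad Gz+\frac{2W_a-\mu}{W}z_0\mathbf1\ge2W_a\mathbf1,\qquad z_0\le W.\tag{7}$$

The cover coefficients are at most 2, so the program has the required widths. The point $(\xi,W)$ shows that $\mathrm{LP}\le\|\xi\|_1$. If an admissible vector has $G_iz\le\mu-\Delta'$ in some row, its shortfall is at least $\Delta'/(2W_a)$.

**Case $\gamma\le\kappa_1/6$.** Put $\gamma'=3\gamma/\kappa_1\le1/2$. The function $f_m$ is continuous and positive, and $f_m(1)>1/2$. Let $v$ be the largest number in $[1,W_a]$ with $f_m(v)\ge\gamma'$. Use the block for $(m,v)$ in (7), with $\mu=N/2$.

We have $\gamma N\le3\gamma v\le\kappa_1vf_m(v)\le\Delta$. Thus (C) applies to every admissible vector, and the shortfall is at least

$$\kappa_1vf_m(v)/(2W_a).$$

If $v=W_a$, this is $\Omega(\min\{1,\chi\})$. Otherwise $f_m(v)=\gamma'\in(0,1)$, so $\ln(1+m/v)=\gamma'^2v$. Fact 1 gives

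$$vf_m(v)=\gamma'v\ge h_m(\gamma')\ge\tfrac{\kappa_1}3h_m(\gamma).$$

The shortfall is again $\Omega(\min\{1,\chi\})$.

**Case $\gamma>\kappa_1/6$.** We use the classical set cover gap example [14]. Let $q=\lfloor\log_2(m+1)\rfloor$. Index the rows and columns of $G$ by the nonzero vectors of $\mathbb F_2^q$, and let each entry be their inner product modulo 2. Put

$$\mu=\min\Big\{W_a,\frac q{2(1+\gamma)}\Big\},\qquad\xi=\mu2^{1-q}\mathbf1.$$

Every row has $2^{q-1}$ ones, so $G\xi=\mu\mathbf1$. Also $\|\xi\|_1<2\mu$.

An admissible vector of (7) has $\|z\|_1<q$. Some nonzero vector of $\mathbb F_2^q$ is orthogonal to the whole support of $z$, and the corresponding row has $G_iz=0$. The shortfall is at least $\mu/(2W_a)$. Since $h_m(\gamma)\le\ln(1+m)/\gamma=O(q/(1+\gamma))$, this is $\Omega(\min\{1,\chi\})$.

Choosing the program that corresponds to the largest term of (2) proves Theorem 5. ∎

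## Appendix E: Proof of Corollary 6

*(a)* Multiply $a$ and $b$ by $\lambda=1/(1-C\Psi)\le1+2C\Psi$. The program keeps its type, and its fractional optimum becomes $\lambda\,\mathrm{LP}$. Apply Theorem 4.

*(b)* Doubling both widths decreases $\Psi$ by a factor of at most 2. Theorem 5 therefore gives a program of type $(m,r,2W_a,2W_b)$ in which every admissible vector has shortfall at least $\frac\kappa2\min\{1,\Psi\}>2\epsilon$.

Divide its right-hand sides by $1+\epsilon\le2$. The resulting program has type $(m,r,W_a,W_b)$. A vector satisfying the three inequalities in (b) would be admissible for the program before division, with shortfall at most $1-\frac{1-\epsilon}{1+\epsilon}\le2\epsilon$. This is a contradiction. ∎
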